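# A SHORT PROOF OF THE DISCRETE APPROXIMATION LEMMA FOR PARTIAL OUTER CONVEXIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the discrete approximation lemma of Göttlich, Potschka, and Ziegler. The lemma bounds the distance between two explicit Euler trajectories in terms of their initial distance and the accumulated difference of their controls. The right-hand side is assumed to be bounded, Lipschitz in the state, and, apart from finitely many jumps, Lipschitz in time along one of the trajectories. We exhibit one scalar quantity that dominates the error and grows at most by the factor $1+h_tL$ per step. It replaces the summation by parts and the Gronwall argument of the original proof. With the original constant, we obtain a bound at every grid point, and the exponent contains the elapsed time instead of the number of steps times the largest step. The printed lemma has an index slip in its summation range, which we correct. We also prove the printed inequality for equal initial values and equidistant steps, which is the case used for traffic light optimization.

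**Key words.** partial outer convexification, mixed-integer optimal control, rounding, a priori error estimates

**AMS subject classifications.** 49M25, 65L70, 90C11

## 1. Introduction.

Sager, Bock, and Diehl [10] put partial outer convexification (POC) on a quantitative footing. For sufficiently regular ordinary differential equations, they showed that the states generated by two controls differ by at most a constant times the largest integrated difference of the controls. This justifies solving a relaxed control problem first and rounding afterwards, e.g., with the method of Sager, Jung, and Kirches [11]. Later work covers constraints on the integer controls [6], semilinear hyperbolic systems [4], convergence under weaker regularity assumptions [9], and model predictive control [7].

Problems that are discretized before they are optimized need a counterpart in discrete time. Following a version by Jung [5], Göttlich, Potschka, and Ziegler [3, Lemma 1] proved an estimate that is explicit in the step sizes and admits both jumps in the right-hand side and an offset in the accumulated control difference. It is the main theoretical result behind their heuristic for traffic lights, and its use for transmission lines is examined in [2].

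The proof in [3] follows the continuous-time pattern. It expands the error over the whole history, splits it into three parts, and treats one of them by Abel summation. The outcome is an implicit inequality, which is recast as a recursion for partial sums and resolved by a discrete Gronwall lemma. We know of no shorter proof in the literature.

In this paper, we prove the lemma under the same assumptions by looking at a single time step. We subtract from the state error the first-order effect of the accumulated control difference. To the norm of the remainder we add a reserve, which pays for all future changes of the right-hand side. The resulting number $W_t$ dominates the error and satisfies $W_{t+1}\le(1+h_tL)W_t$, and the lemma follows.

Both devices are known from other fields. The subtraction is a weighted form of the virtual iterates that Stich and Karimireddy [14] use to analyze error feedback, building on Mania et al. [8]. It is also related to the near-identity transformations of averaging theory [12]. A reserve that is spent as perturbations occur is familiar from Glimm's functional [1]. Our contribution is to combine the two into a proof of the discrete POC lemma. The proof uses no result from these works.

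One correction is necessary. The sum in the printed conclusion of [3, Lemma 1] has one term more than the sum estimated in its proof, and with this term the inequality is false in general. We prove the corrected statement, in a stronger form, in section 3. The printed one is settled in section 4.

## 2. Problem formulation.

We use the setting of [3, section 4.1].

### 2.1. Relaxed and rounded dynamics.

Fix norms $\|\cdot\|_X$ on $\mathbb R^n$ and $\|\cdot\|_\Omega$ on $\mathbb R^{n_\Omega}$, and let $\|\cdot\|$ be the induced norm on $\mathbb R^{n\times n_\Omega}$. Controls take values in the simplex

$$\mathcal H=\Big\{\alpha\in\mathbb R^{n_\Omega}_{\ge0}\ \Big|\ \sum_{i}\alpha_i=1\Big\}.$$

Let $n_T\ge1$, $I=\{0,\dots,n_T-1\}$, $D\subseteq\mathbb R^n$, and $\Phi:I\times D\to\mathbb R^{n\times n_\Omega}$. Given step sizes $h_t>0$ and controls $\alpha^t,\beta^t\in\mathcal H$, we consider states $y^t,\eta^t\in D$, $t=0,\dots,n_T$, with

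$$y^{t+1}=y^t+h_t\Phi(t,y^t)\alpha^t,\qquad \eta^{t+1}=\eta^t+h_t\Phi(t,\eta^t)\beta^t\qquad\text{for }t\in I.\tag{1}$$

In applications, $\alpha$ is a relaxed control and $\beta$ is its rounding. Starting from an arbitrary offset $\delta^0\in\mathbb R^{n_\Omega}$, their difference accumulates according to

$$\delta^{t+1}=\delta^t+h_t(\alpha^t-\beta^t)\qquad\text{for }t\in I.\tag{2}$$

We write $T_k=\sum_{t<k}h_t$ for the elapsed time and set $T=T_{n_T}$. The quantity $T_k'=k\max_{t<k}h_t$ of [3], with $T_0'=0$, satisfies $T_k\le T_k'$.

### 2.2. Assumptions.

We require constants $M,L,C,\varepsilon\ge0$ and a set $I'\subseteq\{0,\dots,n_T-2\}$ such that

$$\|\Phi(t,y)\|\le M\qquad\text{for }t\in I,\ y\in D,\tag{3}$$

$$\|[\Phi(t,y)-\Phi(t,\eta)]\alpha\|_X\le L\|y-\eta\|_X\qquad\text{for }t\in I,\ y,\eta\in D,\ \alpha\in\mathcal H,\tag{4}$$

$$\|\Phi(t+1,y^{t+1})-\Phi(t,y^t)\|\le h_tC\qquad\text{for }t\in I',\tag{5}$$

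$$\|\delta^t\|_\Omega\le\varepsilon\qquad\text{for }t=0,\dots,n_T.\tag{6}$$

These are conditions (23)–(26) of [3], written with the induced norm. The number of indices exempt from (5) is $n_{\mathrm{jump}}=n_T-1-|I'|$. The constant of [3] is

$$K=\|y^0-\eta^0\|_X+\big(2M(1+n_{\mathrm{jump}})+TC\big)\varepsilon .$$

For $L=0$, we read $(\exp(Ls)-1)/L$ as $s$.

## 3. The approximation lemma.

**Lemma 1.** *If (1)–(6) hold, then for all $k=0,\dots,n_T$*

$$\|y^k-\eta^k\|_X\le K\exp(LT_k)\tag{7}$$

*and*

$$\sum_{t=0}^{k-1}h_t\|y^t-\eta^t\|_X\le\frac{\exp(LT_k)-1}{L}\,K\le\frac{\exp(LT_k')-1}{L}\,K.\tag{8}$$

*Proof.* Put $e^t=y^t-\eta^t$. Let $A_t=\Phi(t,y^t)$ for $t\in I$, and $A_{n_T}=A_{n_T-1}$. The variation that remains after time $t$ is

$$V_t=\sum_{s=t}^{n_T-1}\|A_{s+1}-A_s\|,$$

and $V_0\le TC+2Mn_{\mathrm{jump}}$ by (3) and (5). Define

$$W_t=\|e^t-A_t\delta^t\|_X+(M+V_t)\varepsilon .$$

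Since $\|A_t\delta^t\|_X\le M\varepsilon$, we have $\|e^t\|_X\le W_t$ and $W_0\le K$.

By (1) and (2),

$$e^{t+1}-A_t\delta^{t+1}=e^t-A_t\delta^t+h_t\big[\Phi(t,y^t)-\Phi(t,\eta^t)\big]\beta^t.\tag{9}$$

The last term has norm at most $h_tL\|e^t\|_X$ by (4). Replacing $A_t$ with $A_{t+1}$ on the left changes the norm by at most $\|A_{t+1}-A_t\|\varepsilon$, which equals $(V_t-V_{t+1})\varepsilon$. Hence

$$W_{t+1}\le W_t+h_tL\|e^t\|_X\le(1+h_tL)W_t.\tag{10}$$

As $1+h_tL\le\exp(h_tL)$, this gives $\|e^k\|_X\le W_k\le K\exp(LT_k)$, which is (7). Finally, (8) follows from $\sum_{t<k}h_t\exp(LT_t)\le\int_0^{T_k}\exp(Ls)\,\mathrm ds$ and $T_k\le T'_k$. ∎

The argument compares with that of [3] as follows:

1. The error is never expanded over its history. Summing (9) over $t$ would reproduce the Abel summation of [3], but this is unnecessary, because the boundary term $A_t\delta^t$ is carried along in $W_t$.
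2. Inequality (10) is explicit and involves only two consecutive indices. No implicit inequality has to be solved, and no recursion for partial sums is needed.
3. The error is bounded at every grid point by (7), including the final one.
4. The exponent contains $T_k\le T$ instead of $T_k'$. The latter can be arbitrarily large on a fixed horizon: a first step of length $T/2$ gives $T'_{n_T}\ge n_TT/2$. The bounded ratio of step sizes that [3] requires for independence of the time grid can therefore be dropped.

**Discussion of approximation properties.** For equal initial values, (7) yields

$$\max_{0\le k\le n_T}\|y^k-\eta^k\|_X\le\big(2M(1+n_{\mathrm{jump}})+TC\big)\exp(LT)\,\varepsilon .$$

Along any sequence of time grids on $[0,T]$ for which $M$, $L$, $C$, and $n_{\mathrm{jump}}$ stay bounded, the state error is thus $\mathcal O(\varepsilon)$. For a discretized conservation law these constants may still depend on the spatial mesh, as they do in [3].

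Assumption (5) enters only through the bound on $V_0$. Without it, Lemma 1 holds with $K$ replaced by $\|y^0-\eta^0\|_X+(2M+V_0)\varepsilon$. Jumps are also measured by total variation in Soltanalian's work on quantized neural computation [13], and we claim no priority for this observation.

## 4. A note on the summation range.

The conclusion printed in [3, Lemma 1] is

$$\sum_{t=0}^{k}h_t\|y^t-\eta^t\|_X\le\frac{\exp(LT_k')-1}{L}\,K.\tag{11}$$

The quantity estimated in the proof there, called $B^k$, is the sum up to $k-1$, as in (8). The upper limit changes only in the last display. For $k=n_T$, (11) also involves a step $h_{n_T}$ that has not been defined.

The application in [3] has $y^0=\eta^0$ and equidistant steps. In that case (11) is true as printed, and it follows from the same recursion.

**Corollary 2.** *Let (1)–(6) hold with $y^0=\eta^0$, and let $1\le k\le n_T$. If $h_k\le h:=\max_{t<k}h_t$, then (11) holds. For $k=n_T$, any number in $(0,h]$ may serve as $h_k$.*

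*Proof.* Since $e^0=0$, the first inequality in (10) gives $W_1\le W_0\le K$. Iterating (10) from $t=1$ shows that $\|e^t\|_X\le K\exp(L(t-1)h)$ for $1\le t\le k$. Therefore

$$\sum_{t=0}^kh_t\|e^t\|_X\le K\sum_{t=1}^kh\exp(L(t-1)h)\le K\int_0^{kh}\exp(Ls)\,\mathrm ds,$$

and $kh=T_k'$. ∎

For $k=0$ and $y^0=\eta^0$, both sides of (11) vanish.

Neither of the two additional assumptions of Corollary 2 can be omitted. In both examples below we use maximum norms and take $D=\mathbb R$, $n_\Omega=n_T=2$, $I'=\{0\}$, $L=1$, $C=0$, $\delta^0=0$, $h_0=1$, and $k=1$.

1. *Different initial values.* Let $\Phi=0$, $\alpha^t=\beta^t$, $M=\varepsilon=0$, $h_1=1$, $y^t=1$, and $\eta^t=0$. Then $K=1$, and (11) would state that $2\le\exp(1)-1$.
2. *A longer step.* Let $\Phi=(1\ \ 0)$, $M=\varepsilon=1$, $h_1=4$, and $y^0=\eta^0=0$. Choose $\alpha^0=(1,0)^\top$, $\beta^0=(0,1)^\top$, and $\alpha^1=\beta^1$. Then $e^1=1$ and $K=2$, and (11) would state that $4\le2(\exp(1)-1)$.

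Both inequalities are false, so the summation range has to be corrected in the general lemma. By Corollary 2, the slip does not affect the use of the lemma in [3].

## 5. Conclusion.

Under the assumptions of [3], the discrete approximation lemma for POC, with its summation range corrected, follows from the one-step inequality (10). The same inequality bounds the error at every grid point, removes the restriction on the ratio of step sizes, and yields the printed form of the lemma for equal initial values and equidistant steps.
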